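\documentclass{amsart}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\pT}{\mathrm T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\uX}{\underline X}
\newcommand{\RX}{\R\langle\underline x\rangle}
\newcommand{\vN}{\mathrm{vN}}
\newcommand{\II}{\mathrm{II}_1}

\begin{document}

\title[The Positivstellensatz for trace polynomials]{A short proof of the Positivstellensatz for trace polynomials}
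\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article gives a short, self-contained proof of the Positivstellensatz of Klep, Magron and Vol\v{c}i\v{c} for trace polynomials. The traces of words are assigned real values one at a time, each receiving the supremum of its certified lower bounds. Expanding a single square shows that these assignments are consistent, and the Gelfand-Naimark-Segal (GNS) construction turns them into a minimizer. No representation theorem, separation theorem, extreme point or maximal quadratic module is needed. The version for $\II$-factors and the convergence of the associated semidefinite hierarchy are obtained as well.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this article is to simplify the proof of the theorem underlying optimization over trace polynomials, which are expressions built from noncommuting variables and traces of words in them. Such expressions occur in quantum information theory, for instance in polynomial Bell inequalities.

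For commuting variables, Putinar's Positivstellensatz \cite{Put93} provides the certificates that make Lasserre's hierarchy \cite{Las01} converge. Its free counterpart is due to Helton and McCullough \cite{HM04}. Klep, Magron and Vol\v{c}i\v{c} \cite{KMV22} established the theorem for trace polynomials, and with Wang they later treated state polynomials \cite{KMVW24}. The difficulty in these two settings is that traces, or states, are multiplied with each other. A positive linear functional is then not enough to produce a feasible point. One needs a positive \emph{homomorphism} on the commutative algebra generated by the traces.

Two ways of finding it are given in \cite{KMV22}. The main text quotes the Kadison-Dubois representation theorem in Jacobi's form \cite{Jac01}. The appendix combines convex separation with the Banach-Alaoglu and Krein-Milman theorems, and then uses central projections to show that an extreme functional is multiplicative. The proofs of the representation theorem known to us require comparable tools: semiorderings \cite{Jac01,Mar08}, Gelfand theory \cite{Cim09}, extreme states \cite{BSS12,Cim11}, or separation and the multivariate spectral theorem \cite[Section 12.6]{Sch23}. The main text of \cite{KMV22} also draws on Hadwin's moment theorem \cite{Had01}, Dykema's theorem on free products \cite{Dyk94}, the structure of abelian von Neumann algebras, and Fekete's theorem on polynomials nonnegative on an interval.

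\subsection*{Contributions}

We prove the main theorem of \cite{KMV22} without any of these results. The terminology is recalled in Sections \ref{sec:prelim} and \ref{sec:cyclic}.

\begin{thmA}[Corollary \ref{cor:main}]\label{thmA}
For an archimedean cyclic quadratic module $\cM$ and a symmetric trace polynomial $a$, these conditions are equivalent:
\begin{enumerate}[\rm (i)]
\item $a\succeq0$ on $\cD_\cM^{\vN}$;
\item each $\varepsilon>0$ admits sums of squares $s_1,s_2\in\R[t]$ with
\[
a=s_1(a)-s_2(a),\qquad \varepsilon-\tr(s_2(a))\in\cM.
\]
\end{enumerate}
\end{thmA}

Corollary \ref{cor:main} also contains the remaining equivalent conditions of \cite[Corollary 4.8]{KMV22}, including the one on $\II$-factors.

The main simplification is Lemma \ref{l:key}: if $\lambda$ is the supremum of the lower bounds for $b$ certified by a proper archimedean quadratic module, then the module remains proper after imposing $b=\lambda$. Applying this to the objective, and then to each trace in turn, defines the homomorphism.

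The computation in Lemma \ref{l:key} is adapted from Marshall's proof of the representation theorem \cite[Theorem 5.4.4]{Mar08} (see also \cite[Section 3]{Lau09}), which is the closest earlier argument. There it is the last step, performed after homomorphisms have been obtained from the theory of maximal quadratic modules and semiorderings. Our observation, which we have not seen elsewhere, is that this computation constructs the homomorphisms by itself, so that the rest can be omitted. The other ingredients are elementary and known. They are proved in full and credited where they appear.

In Section \ref{sec:sdp} the same argument yields the second main result of \cite{KMV22}.

\begin{thmA}[Corollary \ref{cor:sdp}]
For a pure trace polynomial $a$, a set $S$ of symmetric trace polynomials and $N>0$, the lower bounds in the hierarchy of \cite{KMV22} increase to the infimum of $a$ over the tuples in $\cD_S^{\vN}$ with $\|X_j\|^2\le N$ for all $j$.
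\end{thmA}

\section{Notation and basic definitions}\label{sec:prelim}

This section fixes the setting, which is that of \cite{KMV22}, and reviews the GNS construction. All algebras and homomorphisms are real and unital.

\subsection{Trace polynomials}

Let $\RX$ be the free algebra on $x_1,\dots,x_n$, with the involution $\star$ that reverses words. The algebra $\pT$ of \emph{pure trace polynomials} is the commutative polynomial algebra in symbols $\tr(w)$, for words $w$, with the identifications $\tr(uv)=\tr(vu)$, $\tr(w^\star)=\tr(w)$ and $\tr(1)=1$. The algebra of \emph{trace polynomials} is $\T=\pT\otimes\RX$. Both $\star$ and $\tr$ extend $\pT$-linearly to $\T$, and $\Sym\T=\{f\in\T\mid f^\star=f\}$.

\subsection{Tracial semialgebraic sets and the GNS construction}

A \emph{tracial pair} $(\cF,\tau)$ is a weakly closed $*$-algebra $\cF$ of bounded operators on a separable real Hilbert space, together with a faithful normal tracial state $\tau$. Complexifying the Hilbert space gives the equivalent definition in \cite{KMV22}. We call $\cF$ a \emph{$\II$-factor} if it is infinite-dimensional and its center is $\R$.

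A trace polynomial is evaluated at a self-adjoint tuple $\uX\in\cF^n$ by reading $\tr$ as $\tau$. For $S\subseteq\Sym\T$, let $\cD_S^{\vN}$ consist of all such tuples, in all tracial pairs, with $s(\uX)\succeq0$ for every $s\in S$. Those lying in $\II$-factors form $\cD_S^{\II}$.

Let $\cA$ be a $\star$-algebra of countable dimension. A linear functional $\sigma$ on $\cA$ is a \emph{bounded trace} if
\[
\sigma(1)=1,\quad \sigma(f^\star)=\sigma(f),\quad \sigma(fg)=\sigma(gf),\quad \sigma(f^\star f)\ge0\qquad(f,g\in\cA)
\]
and every left multiplication is bounded for the seminorm $\|\cdot\|_2$ of the form $\langle f,g\rangle=\sigma(g^\star f)$. Factoring out null vectors and completing gives a Hilbert space $H_\sigma$, on which left multiplication defines a $\star$-representation $\pi_\sigma$. Let $\cF_\sigma$ be the weak closure of $\pi_\sigma(\cA)$, and let $\tau_\sigma(Y)=\langle Y1,1\rangle$, so that $\tau_\sigma\circ\pi_\sigma=\sigma$.

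Then $(\cF_\sigma,\tau_\sigma)$ is a tracial pair. Indeed, $\tau_\sigma$ is a weakly continuous state, so $\tau_\sigma(YZ)=\tau_\sigma(ZY)$ passes from $\pi_\sigma(\cA)$ to $\cF_\sigma$ one variable at a time. If $\tau_\sigma(Y^*Y)=0$, then $Y1=0$, so $\|Yg\|_2^2=\tau_\sigma(\pi_\sigma(gg^\star)Y^*Y)=0$ for all $g\in\cA$, and $Y=0$.

The next lemma serves only the statements about factors. For Theorem \ref{thmA} one may use $\cF_\sigma$ and $K=\R$ in its place. The construction is the standard Bernoulli crossed product, and the center is computed by the infinite conjugacy class argument of Murray and von Neumann \cite{MvN43}.

\begin{lemma}\label{l:factor}
For every bounded trace $\sigma$ on $\cA$ there are a Hilbert space $K$ and a $\II$-factor $(\cF,\tau)$ on $H_\sigma\otimes K$ such that $\pi_\sigma(f)\otimes I\in\cF$ and $\tau(\pi_\sigma(f)\otimes I)=\sigma(f)$ for all $f\in\cA$.
\end{lemma}

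\begin{proof}
Let $\cA^\infty$ be the algebra spanned by the tensors $\mathbf f=f_1\otimes f_2\otimes\cdots$ with $f_i\in\cA$ and almost all $f_i=1$. The group $\Gamma$ of finitely supported permutations of $\N$ acts on it by permuting the positions. Form the $\star$-algebra $\cB=\bigoplus_{\gamma\in\Gamma}\cA^\infty u_\gamma$, where $u_\gamma u_\delta=u_{\gamma\delta}$, $u_\gamma^\star=u_\gamma^{-1}$ and $u_\gamma\mathbf fu_\gamma^\star=\gamma(\mathbf f)$. Put
\[
\rho(\mathbf f)=\prod_i\sigma(f_i),\qquad \rho(\mathbf fu_\gamma)=0\quad\text{for }\gamma\ne\mathrm{id}.
\]
The product is $\Gamma$-invariant, so $\rho$ inherits symmetry and the trace property from $\sigma$. Moreover, $\langle\mathbf fu_\gamma,\mathbf gu_\delta\rangle$ equals $\prod_i\langle f_i,g_i\rangle$ if $\gamma=\delta$, and $0$ otherwise. This is the inner product of $(H_\sigma\otimes H_\sigma\otimes\cdots)\otimes\ell^2(\Gamma)$. Left multiplication by $u_\gamma$ is isometric, and $f\in\cA$ in position $i$ acts as $\pi_\sigma(f)$ on the $i$th factor. Hence $\rho$ is a bounded trace, and the first position gives the required operators in $\cF=\cF_\rho$. As the $u_\gamma$ are orthonormal, $\dim\cF=\infty$.

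By Gram-Schmidt, $H_\sigma$ has an orthonormal basis $E\subseteq\cA$ containing $1$. The elements $e=(e_1\otimes e_2\otimes\cdots)u_\gamma$ of $\cB$ with $e_i\in E$ form an orthonormal basis of $H_\rho$, which $\Gamma$ permutes by conjugation. If $e\ne1$, then $\{i\mid e_i\ne1\text{ or }\gamma(i)\ne i\}$ is finite and nonempty. Conjugation by $u_\delta$ moves this set by $\delta$, so the orbit of $e$ is infinite. For a central $Z\in\cF$, the coefficients $\langle Z1,e\rangle=\tau_\rho(\pi_\rho(e)^*Z)$ are constant on orbits and square-summable, so they vanish for $e\neq1$. Thus $Z1\in\R1$, and $Z\in\R$ by faithfulness.
\end{proof}

\section{Assigning values to pure trace polynomials}\label{sec:values}

In this section we construct homomorphisms $\pT\to\R$ and realize them by operators. A \emph{quadratic module} is a set $Q\subseteq\pT$ that contains $1$ and is closed under addition and under multiplication by squares. We write $b\le_Qc$ for $c-b\in Q$. The module is \emph{archimedean} if every $b\in\pT$ satisfies $b\le_QC$ for some real $C>0$. It is \emph{proper} if $-1\notin Q$, or equivalently, if it contains no negative real number. An archimedean module that is not proper equals $\pT$. Set
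\[
\lambda_Q(b)=\sup\{r\in\R\mid r\le_Qb\}.
\]
This number is finite if $Q$ is proper and archimedean.

\begin{lemma}\label{l:key}
If $Q$ is a proper archimedean quadratic module and $b\in\pT$, then $Q+(b-\lambda_Q(b))\pT$ is a proper archimedean quadratic module.
\end{lemma}

\begin{proof}
Only properness needs proof. Let $c=b-\lambda_Q(b)$, and suppose that $hc\le_Q-1$ for some $h\in\pT$. Since $Q$ is archimedean, we can choose $\eta>0$ with $\eta h^2c\le_Q1$, and then $\delta>0$ with $\delta(1+\eta h)^2\le_Q\eta/2$. As $c+\delta\in Q$,
\begin{align*}
0\le_Q(1+\eta h)^2(c+\delta)&=c+2\eta hc+\eta^2h^2c+\delta(1+\eta h)^2\\
&\le_Qc-2\eta+\eta+\eta/2=c-\eta/2.
\end{align*}
So $\lambda_Q(b)+\eta/2\le_Qb$, contrary to the definition of $\lambda_Q(b)$.
\end{proof}

\begin{proposition}\label{p:hom}
Let $Q$ be a proper archimedean quadratic module and $a\in\pT$. There is a homomorphism $\varphi:\pT\to\R$ with $\varphi(Q)\subseteq\R_{\ge0}$ and $\varphi(a)=\lambda_Q(a)$.
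\end{proposition}

\begin{proof}
Let $b_1=a$, and let $b_2,b_3,\dots$ list the traces of all words. Define
\[
Q_0=Q,\qquad \lambda_k=\lambda_{Q_{k-1}}(b_k),\qquad Q_k=Q_{k-1}+(b_k-\lambda_k)\pT,
\]
and let $J$ be the ideal generated by all $b_k-\lambda_k$. By Lemma \ref{l:key}, $Q+J=\bigcup_kQ_k$ is proper. Hence $J\ne\pT$, and $\pT/J=\R$ because the $b_k$ generate $\pT$. Let $\varphi$ be the quotient map. Then $\varphi(a)=\lambda_1$. For $q\in Q$ the real number $\varphi(q)$ lies in $Q+J$, so it is nonnegative.
\end{proof}

Given a homomorphism $\varphi:\pT\to\R$, call $s\in\Sym\T$ \emph{$\varphi$-positive} if $\varphi(\tr(g^\star sg))\ge0$ for all $g\in\T$. The following is the usual GNS argument; cf.\ \cite{Had01} and \cite[Appendix A]{KMV22}.

\begin{proposition}\label{p:gns}
Suppose that $1$ and all $N-x_j^2$ are $\varphi$-positive, for some $N>0$. Then there is a self-adjoint tuple $\uX$ in a $\II$-factor such that $b(\uX)=\varphi(b)$ for all $b\in\pT$, and $s(\uX)\succeq0$ for all $\varphi$-positive $s$.
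\end{proposition}

\begin{proof}
Let $\sigma=\varphi\circ\tr$. For $g\in\T$ and $b\in\pT$ we have $\sigma(g^\star g)\ge0$ and
\[
\|x_jg\|_2^2\le N\|g\|_2^2,\qquad \|(b-\varphi(b))g\|_2^2=\varphi\big((b-\varphi(b))^2\tr(g^\star g)\big)=0.
\]
So $\sigma$ is a bounded trace on $\T$, and $\pi_\sigma(b)=\varphi(b)I$. Take $X_j=\pi_\sigma(x_j)\otimes I$ in the factor of Lemma \ref{l:factor}. Then $\tau(w(\uX))=\varphi(\tr(w))$ for every word $w$. Thus $f(\uX)=\pi_\sigma(f)\otimes I$ holds for the generators $x_j,\tr(w)$, and hence for all $f\in\T$. Finally, $\langle\pi_\sigma(s)g,g\rangle=\sigma(g^\star sg)\ge0$ if $s$ is $\varphi$-positive.
\end{proof}

\section{The cyclic Positivstellensatz}\label{sec:cyclic}

We now prove Theorem \ref{thmA}, starting with pure objectives. A \emph{cyclic quadratic module} is a set $\cM\subseteq\Sym\T$ that contains $1$ and is closed under addition, under $\tr$, and under $s\mapsto g^\star sg$ for each $g\in\T$. For example, the symmetric trace polynomials that are positive semidefinite at a given tuple form one. We call $\cM$ \emph{archimedean} if $N-\sum_jx_j^2\in\cM$ for some $N>0$; then also $N-x_j^2\in\cM$ for all $j$.

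The first lemma is the familiar argument with bounded elements \cite{Vid59}; cf.\ \cite[Proposition 4.2]{KMV22}.

\begin{lemma}\label{l:arch}
If $\cM$ is archimedean and $a\in\Sym\T$, then $R-a\in\cM$ for some $R>0$.
\end{lemma}

\begin{proof}
Write $f\le g$ for $g-f\in\cM$, and call $f$ bounded if $f^\star f\le C$ for some $C>0$. The $x_j$ are bounded. If $f^\star f\le C$, then
\[
(fg)^\star(fg)\le Cg^\star g,\qquad \tr(f)^2=\tr(f^\star f)-\tr\big((f-\tr(f))^\star(f-\tr(f))\big)\le C.
\]
So products and traces of bounded elements are bounded, and therefore so is each monomial $f=\tr(w_1)\cdots\tr(w_k)w_0$. Now $\pm(f+f^\star)\le1+f^\star f$, and $a$ is a linear combination of such elements $f+f^\star$.
\end{proof}

\begin{theorem}\label{t:pure}
Let $\cM$ be an archimedean cyclic quadratic module. If $a\in\pT$ is nonnegative on $\cD_\cM^{\II}$, then $a+\varepsilon\in\cM$ for every $\varepsilon>0$.
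\end{theorem}

\begin{proof}
By Lemma \ref{l:arch}, $Q=\cM\cap\pT$ is an archimedean quadratic module. We may assume that it is proper, since otherwise $Q=\pT$. Take $\varphi$ from Proposition \ref{p:hom}. Every $s\in\cM$ is $\varphi$-positive, because $\tr(g^\star sg)\in Q$. So Proposition \ref{p:gns} gives $\uX\in\cD_\cM^{\II}$ with $\lambda_Q(a)=\varphi(a)=a(\uX)\ge0$.
\end{proof}

For general objectives we use a rescaling of the polynomials in \cite[Lemma 4.7]{KMV22}.

\begin{corollary}\label{cor:main}
For an archimedean cyclic quadratic module $\cM$ and $a\in\Sym\T$, these conditions are equivalent:
\begin{enumerate}[\rm (i)]
\item $a\succeq0$ on $\cD_\cM^{\vN}$;
\item $a\succeq0$ on $\cD_\cM^{\II}$;
\item each $\varepsilon>0$ admits sums of two squares $s_1,s_2\in\R[t]$ with
\[
a=s_1(a)-s_2(a),\qquad\varepsilon-\tr(s_2(a))\in\cM;
\]
\item each $\varepsilon>0$ admits sums of two squares $s_1,s_2\in\R[t]$ and $q\in\cM$ with
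\[
\tr(ay)+\varepsilon=\tr\big(s_1(a)y+s_2(a)(1-y)\big)+q,
\]
where $y$ is a new symmetric variable;
\item for each $\varepsilon>0$, the cyclic quadratic module in the variables $x_1,\dots,x_n,y$ generated by $\cM\cup\{y,1-y\}$ contains $\tr(ay)+\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii) Take $R$ from Lemma \ref{l:arch} and $k\in\N$ with $\delta:=R/(2k)<\varepsilon$. Put
\[
s_2=\delta(1-t/R)^{2k},\qquad s_1=t+s_2.
\]
The square $s_2$ is convex, so it lies above its tangent $\delta-t$ at $0$. Hence $s_1$ is positive on $\R$, and pairing its conjugate roots writes it as a sum of two squares. On $\cD_\cM^{\II}$ the spectrum of $a$ lies in $[0,R]$, where $s_2\le\delta$. Thus $\delta-\tr(s_2(a))\ge0$ on $\cD_\cM^{\II}$, and $\varepsilon-\tr(s_2(a))\in\cM$ by Theorem \ref{t:pure}.

(iii)$\Rightarrow$(iv) Take $q=\varepsilon-\tr(s_2(a))$.

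(iv)$\Rightarrow$(v) Use $\tr(p(a)^2z)=\tr(p(a)zp(a))$ for $p\in\R[t]$ and $z\in\{y,1-y\}$.

(v)$\Rightarrow$(i) Let $\uX\in\cD_\cM^{\vN}$ lie in $(\cF,\tau)$, and let $B\in\cF$ be the negative part of $a(\uX)$, so that $B\succeq0$ and $a(\uX)B=-B^2$. The operator $Y=B/(1+\|B\|)$ satisfies $0\preceq Y\preceq I$. Evaluating (v) at $(\uX,Y)$ and letting $\varepsilon\to0$ gives $\tau(B^2)\le0$. Hence $B=0$.
\end{proof}

\section{Convergence of the SDP hierarchy}\label{sec:sdp}

The proof of Theorem \ref{thmA} is complete. Here we check that Section \ref{sec:values} also covers the smaller, non-cyclic modules on which the hierarchy of \cite{KMV22} is based.

Let $N>0$ and $S=S_0\cup S_1$, where $S_0\subseteq\pT$ and $S_1\subseteq\Sym\T$. Put $S[N]=S\cup\{N-x_j^2\mid1\le j\le n\}$. Let $G\subseteq\pT$ consist of $S_0$ and all
\[
\tr(g^\star sg),\qquad\tr(p^\star p),\qquad N^k-\tr(x_j^{2k}),
\]
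with $s\in S_1$, $g\in\T$, $p\in\RX$, $k\in\N$ and $1\le j\le n$. Let $Q$ be the quadratic module generated by $G$. The next statement contains \cite[Theorem 3.5]{KMV22}, and the induction in its proof is taken from \cite[Lemma 3.4]{KMV22}.

\begin{theorem}\label{t:noncyc}
For $a\in\pT$, the infima of $a$ over $\cD_{S[N]}^{\vN}$ and over $\cD_{S[N]}^{\II}$ both equal $\lambda_Q(a)$, where $\inf\emptyset=+\infty$.
\end{theorem}

\begin{proof}
We first show that $Q$ is archimedean. The elements $b$ with $\pm b\le_QC$ for some $C>0$ form a subspace $V\subseteq\pT$. It is closed under squaring, since
\[
2C(C^2-b^2)=(C+b)^2(C-b)+(C-b)^2(C+b),
\]
so it is a subalgebra. Let $w$ be a product of $\ell$ powers of letters. We prove $\tr(w)\in V$ by induction on $\ell$, using
\[
\pm2\tr(uv)\le_Q\tr(u^\star u)+\tr(v^\star v).
\]
For $\ell=1$ take $u=w$ and $v=1$. For $\ell\ge2$ write $w=uv$, with at most $m=\lceil\ell/2\rceil$ powers in each factor. After a rotation, $u^\star u$ and $v^\star v$ are products of at most $\max\{1,2m-2\}<\ell$ powers. Thus $V=\pT$.

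Elements of $Q$ are nonnegative on $\cD_{S[N]}^{\vN}$, so both infima are at least $\lambda_Q(a)$. This settles the case $Q=\pT$. Otherwise take $\varphi$ from Proposition \ref{p:hom}, and let $\sigma=\varphi\circ\tr$. By Proposition \ref{p:gns}, it suffices to show that $1$ and the elements of $S[N]$ are $\varphi$-positive.

For $g\in\T$ we have $\sigma(g^\star g)=\sigma(p^\star p)\ge0$, where $p=(\varphi\otimes\mathrm{id})(g)\in\RX$. Hence $\sigma(g^\star sg)=\varphi(s)\sigma(g^\star g)\ge0$ for $s\in S_0$. Elements of $S_1$ are $\varphi$-positive by the choice of $G$. It remains to prove $\|x_jg\|_2^2\le N\|g\|_2^2$. By Cauchy-Schwarz, $\|x_j^mg\|_2^2\le\|x_j^{2m}g\|_2\|g\|_2$ for all $m$. So we may assume $\|g\|_2=1$, and for $m=2^k$ iteration gives
\[
\|x_jg\|_2^{2m}\le\|x_j^mg\|_2^2=\sigma(x_j^{2m}gg^\star)\le\sigma(x_j^{4m})^{1/2}\|gg^\star\|_2\le N^m\|gg^\star\|_2.
\]
Take $m$th roots and let $k\to\infty$.
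\end{proof}

Give $\tr(w)$ the degree of $w$. Let $Q^{(d)}$ be the set of sums of elements $b^2q$ of degree at most $2d$, with $b\in\pT$ and $q\in G$, and put
\[
a_d=\sup\{r\in\R\mid a-r\in Q^{(d)}\}.
\]
The choices $S_1=\emptyset$ and $S_0=\emptyset$ give the hierarchies of \cite[Sections 5.1 and 5.3]{KMV22}, respectively.

\begin{corollary}\label{cor:sdp}
The sequence $(a_d)_d$ is nondecreasing, and its limit is the infimum of $a$ over $\cD_{S[N]}^{\vN}$, or equivalently over $\cD_{S[N]}^{\II}$.
\end{corollary}

\begin{proof}
The cones $Q^{(d)}$ increase to $Q$, so $a_d$ increases to $\lambda_Q(a)$. Apply Theorem \ref{t:noncyc}.
\end{proof}

The semidefinite programs in \cite{KMV22} also admit the terms $\tr(g^\star g)$ with $g\in\T$ of degree at most $d$. These are nonnegative at every tuple, so the resulting bounds lie between $a_d$ and the infimum and have the same limit.

\section{Conclusion and perspectives}

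The Positivstellensatz for trace polynomials and the convergence of its hierarchy both reduce to Lemma \ref{l:key} and the GNS construction. Lemma \ref{l:key} and Proposition \ref{p:hom} use only that $\pT$ is a countably generated commutative algebra, so they apply equally to ordinary polynomials and to state polynomials. As in \cite{KMV22}, the argument gives no bounds on the degrees of the certificates.

\end{document}
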